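# On the Role of Binary Variables in Causal Effect Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge of variable states has been claimed to have no impact on causal effect identifiability in semi-Markovian graphs, unless it is combined with other knowledge. We refute this claim and determine how much of it can be kept. We exhibit a semi-Markovian graph whose causal effect is unidentifiable in general, yet becomes identifiable when all variables, observed and hidden, are binary. The only assumption on the observational distribution is strict positivity. We further show that when $d$ ancestors of the outcomes are binary, $\Theta(2^d)$ states per hidden variable are sufficient, and in the worst case necessary, for the classical criterion to remain complete. We finally show that testing identifiability in binary semi-Markovian models is coNP-hard, even without context-specific independencies.

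## 1 Introduction

A causal effect describes how outcomes respond to an intervention, such as the chance that a machine fails if a part is replaced every month. The effect is *identifiable* if the causal graph and the observational distribution determine it [Pearl, 2009]. Otherwise there is a *witness*: two models that agree on the observational distribution and disagree on the effect.

When the states of variables are unrestricted, identifiability can be tested in polynomial time. It fails exactly when the graph contains a structure called a *hedge* [Tian and Pearl, 2003; Huang and Valtorta, 2006; Shpitser and Pearl, 2006]. The best-known witnesses are built from parities of binary variables. Witnesses must also have strictly positive observational distributions, a requirement emphasized by Kivva et al. [2022] and Karvanen [2026].

Several works identify more effects using additional knowledge. Tikka et al. [2019] use context-specific independencies (CSIs) over binary variables, and show that deciding unidentifiability then becomes NP-hard. Others bound the states of a hidden variable that has several children or proxies [Kuroki and Pearl, 2014; Allman et al., 2015; Miao et al., 2018]. These latter results hold for generic parameters or under rank conditions.

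Chen and Darwiche [2025b] study *state constraints*, which list the states of some variables, and show that they improve identifiability when combined with CSIs. Their Proposition 8 asserts that state constraints alone never help in a semi-Markovian graph. Its proof takes from the parity construction that every unidentifiable effect has a witness in which all variables are binary. We show that both this premise and the proposition fail under the positivity assumption of that paper. The classical completeness theorem is unaffected, since it allows any number of states.

Section 2 reviews the definitions. Section 3 presents graphs in which binary observed variables force every witness to use exponentially many hidden states. Section 4 proves a matching upper bound for all semi-Markovian graphs, which yields a corrected proposition. Section 5 shows that testing identifiability in binary models is coNP-hard, and Section 6 concludes. The proofs appear in Appendix B.

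## 2 Two Notions of Causal Effect Identifiability

Every variable has finitely many states, and at least two. Let $G$ be a DAG with observed variables $\mathbf V$, treatments $\mathbf X$ and outcomes $\mathbf Y$. We assume that $G$ is *semi-Markovian*: each hidden variable is a root with exactly two children. We write $A\leftrightarrow B$ for a hidden parent of $A$ and $B$. A set of observed variables is *connected* if the bidirected edges within it connect it.

A model assigns a conditional probability table (CPT) to each variable. Following Chen and Darwiche [2025b], we consider only models with $\Pr(\mathbf V)>0$.

**Definition 1** [Chen and Darwiche, 2025a,b]. Let $\mathcal C$ be a set of state constraints. The effect $\Pr_{\mathbf X}(\mathbf Y)$ is *identifiable wrt* $\langle G,\mathbf V,\mathcal C\rangle$ if any two models that satisfy $\mathcal C$ and have the same $\Pr(\mathbf V)$ agree on every $\Pr_{\mathbf x}(\mathbf y)$. When $\mathcal C$ is empty, we say *identifiable wrt* $\langle G,\mathbf V\rangle$.

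State constraints are preserved by permuting the states of a variable. Hence one state-based effect $\Pr_{\mathbf x}(\mathbf y)$ is identifiable iff all of them are, and our results apply at both levels of granularity.

Let $\mathbf D$ contain the observed variables that have a directed path to $\mathbf Y$ avoiding $\mathbf X$. In particular, $\mathbf Y\subseteq\mathbf D$ and $\mathbf D\cap\mathbf X=\emptyset$.

**Definition 2.** A *hedge* is a pair of nonempty connected sets $\mathbf C\subset\mathbf F$ such that $\mathbf C\subseteq\mathbf D$, the set $\mathbf F$ contains a treatment, and each variable of $\mathbf F\setminus\mathbf C$ has a child in $\mathbf F$.

The classical criterion says that $\Pr_{\mathbf X}(\mathbf Y)$ is identifiable wrt $\langle G,\mathbf V\rangle$ iff there is no hedge. We next ask whether a hedge still prevents identification under state constraints.

## 3 The Impact of Binary Variables on Identifiability

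The graph $G_k$ has $3k+6$ observed variables, including a treatment $X$ and an outcome $Y$. Its bidirected edges form the path
$$T\leftrightarrow Y\leftrightarrow B\leftrightarrow A_0\leftrightarrow W_1\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow W_k\leftrightarrow A_k\leftrightarrow X. \tag{1}$$
It also has the directed path
$$B\to Z_1\to W_1\to Z_2\to W_2\to\cdots\to W_k\to Z_{k+1}\to Y. \tag{2}$$
The remaining edges are $T\to X\to Y$ and an edge into $T$ from every $A_i$ and every $W_i$. Let $U$ be the hidden parent of $A_0$ and $W_1$.

The set $\{B,Y\}$ and the variables of path (1) form a hedge. The effect $\Pr_X(Y)$ is therefore unidentifiable wrt $\langle G_k,\mathbf V\rangle$.

**Theorem 1.** *Let $k\ge5$. Suppose the state constraints $\mathcal C$ make $T,W_1,A_1,\dots,W_k,A_k$ binary and give $U$ fewer than $2^{k-6}+2$ states. Then $\Pr_X(Y)$ is identifiable wrt $\langle G_k,\mathbf V,\mathcal C\rangle$.*

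All other variables, including all other hidden variables, may be unconstrained. Taking $k=5$ refutes Proposition 8 of Chen and Darwiche [2025b].

**Corollary 1.** *There is a semi-Markovian graph with 21 observed variables in which $\Pr_X(Y)$ is unidentifiable without constraints, but is identifiable when all variables are binary.*

The do-calculus cannot derive this effect, since its derivations remain valid without constraints. To see why the effect is nevertheless determined, write it using c-factors (Appendix A):
$$\Pr\nolimits_x(y)=\sum_{b,\,z_{k+1}}Q[B,Y](b,y\mid x,z_{k+1})\;\pi(z_{k+1}\mid b). \tag{3}$$
Here $\pi$ is the identifiable kernel obtained by composing the factors $Q[Z_i]$ and $Q[W_i]$ along path (2).

If some $Q[W_i]$ does not vary with $Z_i$, then $\pi$ does not depend on $b$. In that case (3) needs only $Q[Y]$, which is identifiable. In a witness, each $W_i$ must therefore respond to $Z_i$, while also carrying confounding along path (1). A binary variable can do both only with help from the hidden variables, and the number of hidden states required grows exponentially with the number of such variables.

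The many parents of $T$ are not essential. Replace the edges into $T$ by a sequence $T_0\to\cdots\to T_{2k}=T$ with $T_0\leftrightarrow\cdots\leftrightarrow T_{2k}$, where each $T_j$ has one of $A_0,W_1,\dots,A_k$ as a parent, in order. The hedge extends to the new graph. Summing out the new variables turns each of its models into a model of $G_k$ with the same effect. Theorem 1 thus also holds for graphs of size $O(k)$ with at most four parents per variable.

## 4 The Impact of Hidden States on Identifiability

We now show that Theorem 1 is tight up to a constant factor in the number of hidden states.

**Theorem 2.** *Let $G$ be semi-Markovian, and let $\mathcal C$ be state constraints that declare exactly $d$ variables of $\mathbf D$ to be binary. Suppose every hidden variable is either unconstrained or has at least $2^d+1$ states. Then $\Pr_{\mathbf X}(\mathbf Y)$ is identifiable wrt $\langle G,\mathbf V,\mathcal C\rangle$ iff it is identifiable wrt $\langle G,\mathbf V\rangle$.*

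The proposition of Chen and Darwiche is therefore correct when the hidden variables are unconstrained. It is also correct when every variable of $\mathbf D$ is allowed at least three states, even if all hidden variables are binary. For example, giving each $W_i$ a third state makes the effect in $G_k$ unidentifiable again.

Let $q(d)\ge 2$ be the least integer that can replace $2^d+1$ in Theorem 2. Among the variables that Theorem 1 requires to be binary, only $W_1,\dots,W_k$ belong to $\mathbf D$. Taking $k=d$ gives the following.

**Corollary 2.** *For every $d\ge5$,*
$$2^{d-6}+2\;\le\;q(d)\;\le\;2^d+1.$$

Exponentially many hidden states are known to suffice for reproducing the distributions of any model [Rosset et al., 2018; Zhang et al., 2022]. Corollary 2 shows that exponentially many can be needed merely to exhibit a witness, even when the observational distribution may be chosen freely. On $G_k$ with binary observations, an exhaustive search over models with small hidden domains would find no ambiguity at all.

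## 5 Testing Identifiability Under State Constraints

If state constraints had no impact, the classical algorithms would test identifiability in binary models in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no algorithm does.

**Theorem 3.** *Given a semi-Markovian graph with one treatment and one outcome, it is coNP-hard to decide whether $\Pr_X(Y)$ is identifiable when all variables are binary.*

Thus the hardness that Tikka et al. [2019] proved for binary variables with CSIs is already present without CSIs. Our witnesses have strictly positive CPTs, so the theorem also holds under their stronger assumption of positivity over all variables.

The reduction exploits the conflict seen in $G_k$. A witness needs both a hedge and a directed route from the hedge to the outcome. A binary witness exists if the two can be kept apart, and we encode satisfiability in this choice.

## 6 Conclusion

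We showed that state constraints alone can make causal effects identifiable in semi-Markovian graphs. We determined, up to a constant factor, how many hidden states restore the classical criterion, and showed that the binary problem is coNP-hard. Our proof of Theorem 1 establishes uniqueness but does not give a closed-form identifying formula. Finding such formulas, and the exact complexity of the binary problem, remain open.

## References

E. S. Allman, J. A. Rhodes, E. Stanghellini, and M. Valtorta. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 3(2), 2015.

Y. Chen and A. Darwiche. Constrained identifiability of causal effects. *AAAI Workshop on Artificial Intelligence with Causal Techniques*, 2025a.

Y. Chen and A. Darwiche. On the granularity of causal effect identifiability. arXiv:2510.16703, 2025b. Statement numbers follow the UAI 2026 version.

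R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4), 1976.

Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. *AAAI*, 2006.

J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2), 2014.

W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4), 2018.

J. Pearl. *Causality*. Cambridge University Press, second edition, 2009.

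D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

J. Tian and J. Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.

S. Tikka, A. Hyttinen, and J. Karvanen. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019.

J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## A Background on C-Components and C-Factors

For $\mathbf S\subseteq\mathbf V$, the *c-factor* $Q[\mathbf S]$ is the product of the CPTs of $\mathbf S$, averaged over the hidden variables. It is a function of the states of $\mathbf S$ and its observed parents. We have $Q[\mathbf V]=\Pr(\mathbf V)$ and $Q[\mathbf V\setminus\mathbf X]=\Pr_{\mathbf X}(\mathbf V\setminus\mathbf X)$. Every c-factor is strictly positive, since $Q[\mathbf S]\ge Q[\mathbf V]$.

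The *c-components* of $\mathbf S$ are its maximal connected subsets. We use two rules from Tian and Pearl [2003].

- **(R1)** If $V\in\mathbf S$ has no child in $\mathbf S$, then $Q[\mathbf S\setminus\{V\}]=\sum_vQ[\mathbf S]$.
- **(R2)** $Q[\mathbf S]$ is the product of the c-factors of its c-components, and each of these is determined by $Q[\mathbf S]$.

These rules identify every effect that has no hedge. Indeed, the effect is a marginal of $Q[\mathbf D]$, so it suffices to obtain each c-component $\mathbf C$ of $\mathbf D$ from $\mathbf V$. If this fails, the rules stop at a connected set $\mathbf F\supsetneq\mathbf C$ in which every variable outside $\mathbf C$ has a child. By maximality of $\mathbf C$, some member of $\mathbf F$ lies outside $\mathbf D$. Following children from it leads to $\mathbf C$, and the last variable outside $\mathbf D$ on this path is a treatment. So $(\mathbf C,\mathbf F)$ is a hedge.

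## B Statements and Proofs

We first prove a new rule for identifying c-factors under state constraints. We then construct witnesses, and finally combine the two in the hardness proof.

### B.1 Identifiability Proofs

**Definition 3.** An *instrumented chain* of length $k$ in $\mathbf S\subseteq\mathbf V$ consists of a path
$$A_0\leftrightarrow W_1\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow W_k\leftrightarrow A_k$$
in $\mathbf S$, a partition of the rest of $\mathbf S$ into $\mathbf L$ and $\mathbf R$, and a variable $T\in\mathbf L$, such that:

1. The interior variables of the path have no other hidden parents. Every other bidirected edge within $\mathbf S$ lies inside $\mathbf L\cup\{A_0\}$ or inside $\mathbf R\cup\{A_k\}$.
2. Each path variable has $T$ as its only child in $\mathbf S$. Every child of $T$ in $\mathbf S$ belongs to $\mathbf R$.
3. The $A_i$ have no observed parents. Each $W_i$ has one observed parent $Z_i\notin\mathbf S$, whose only child is $W_i$.

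The chain is *active* in a model if every $Q[W_i](w_i\mid z_i)$ varies with $z_i$.

Consider an active chain with $k\ge5$ in which $W_1,A_1,\dots,W_k,A_k$ are binary. Rename these variables $V_1,\dots,V_{2k}$, and call an instantiation of them a *word*. For each $Z_i$, consider only two states, named $0$ and $1$, with
$$\delta_i:=Q[W_i](1\mid1)-Q[W_i](1\mid0)\ne0.$$
For an odd position $j=2i-1$, let $\partial_jf=f|_{z_i=1}-f|_{z_i=0}$.

Put $p=k-5$. Given a word $v^*$ and a position $j>2p$, let $\lambda_j$ be $Q[V_{2p+1},\dots,V_{j-1}]$ evaluated at $v^*$. It is a function of the $z_i$ in that segment, and $\lambda_{2p+1}=1$.

**Lemma 1.** *There are a word $v^*$ and positions $2p<j_1<j_2<j_3<j_4\le2k$, the first three odd, such that none of*
$$\lambda_{j_1},\qquad\partial_{j_1}\lambda_{j_2},\qquad\partial_{j_1}\partial_{j_2}\lambda_{j_3},\qquad\partial_{j_1}\partial_{j_2}\partial_{j_3}\lambda_{j_4}$$
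*is the zero function.*

*Proof.* For an interior path variable, let $u$ and $u'$ be states of its left and right hidden parents. Define matrices for $W_i$ and $A_i$, respectively, by
$$M_i(w,z)[u,u']=\theta(w\mid z,u,u')\theta(u'),\qquad N_i(a)[u,u']=\theta(a\mid u,u')\theta(u').$$
Put $\Delta_i=M_i(1,1)-M_i(1,0)$.

The *mass* $m(\alpha)$ of a real row vector is the sum of its entries. We write $e$ for the prior of whichever hidden variable is relevant. The c-factor of a segment is the mass of $e$ times the product of the segment's matrices. Moreover,
$$\sum_a\alpha N_i(a)=m(\alpha)e,\qquad\sum_w\alpha M_i(w,z)=m(\alpha)e,\qquad m(e\Delta_i)=\delta_i. \tag{4}$$
Call a vector $\beta$ *good at $i$* if $m(\beta)\ne0$ and $m(\beta\Delta_i)\ne0$.

*Claim.* Let $i\le k-2$ and $m(\alpha)\ne0$. Then some $\alpha N_i(a)$ is good at $i+1$, or some $\alpha N_i(a)M_{i+1}(w,z)N_{i+1}(a')$ is good at $i+2$.

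Suppose not, and scale $\alpha$ to have mass $1$. The two vectors $\alpha N_i(a)$ sum to $e$. By (4), one of them, $\beta_0$, has $m(\beta_0\Delta_{i+1})\ne0$. It is not good, so $m(\beta_0)=0$. Call the other vector $\beta_1$.

Choose $z$ with $m(\beta_0M_{i+1}(1,z))\ne0$. The two masses $m(\beta_0M_{i+1}(w,z))$ sum to zero, so we can choose $w$ to make the mass negative. Put $\gamma_s=\beta_sM_{i+1}(w,z)$ for $s=0,1$. Their masses sum to $Q[W_{i+1}](w\mid z)>0$, so
$$m(\gamma_0)<0<m(\gamma_1).$$

The argument just used for $\alpha$ applies to each $\gamma_s$. It shows that the two vectors $\gamma_sN_{i+1}(a')$ have masses $0$ and $m(\gamma_s)$, in some order. Choose $a'$ with $m(\gamma_1N_{i+1}(a'))=0$. Then
$$Q[W_{i+1},A_{i+1}](w,a'\mid z)=m\big((\gamma_0+\gamma_1)N_{i+1}(a')\big)\le0.$$
This contradicts positivity and proves the claim.

The vector $e$ is good at $i_1=p+1$. Applying the claim to $e\Delta_{i_1}$ gives a vector $\beta$ that is good at some $i_2\le p+3$. Applying it to $\beta\Delta_{i_2}$ gives $\beta'$ that is good at some $i_3\le p+5$.

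Take $j_s=2i_s-1$ for $s\le3$, and $j_4=j_3+1$. Let $v^*$ equal $1$ at $j_1,j_2,j_3$, take the states chosen by the claim between them, and be arbitrary elsewhere. At the chosen states of the $Z_i$, the four functions equal $1$, $m(\beta)$, $m(\beta')$ and $m(\beta'\Delta_{i_3})$. All are nonzero. ∎

**Lemma 2 (Removing a chain).** *Consider an instrumented chain of length $k\ge5$ in $\mathbf S$. Suppose $T,V_1,\dots,V_{2k}$ are binary, and the hidden parent $U$ of $A_0$ and $W_1$ has $q<2^{k-6}+2$ states. If two models agree on $Q[\mathbf S]$ and on $Q[V_1,\dots,V_{2k},\mathbf R]$, and the chain is active in them, then they agree on $Q[\mathbf L\setminus\{T\}]$.*

*Proof.* Fix the states of all observed variables except the path variables, $T$, and the $Z_i$. This fixes the value $\varphi^n$ of $Q[\mathbf L\setminus\{T\}]$ in model $n\in\{1,2\}$. Suppose $\varphi^1\ne\varphi^2$. We obtain a contradiction by counting dimensions in the space of real functions of $(z,t)\in\{0,1\}^k\times\{0,1\}$.

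*Step 1: a small space of functions.* For a word $v$, let $\rho(v)$ be $Q[V_1,\dots,V_{2k},\mathbf R]$ at $v$, viewed as a function of $(z,t)$. It is common to both models. Let $r_u^n(v)$ be the same expression in model $n$, with $U$ held at $u$ instead of averaged. Thus
$$\rho(v)=\sum_u\theta^n(u)\,r_u^n(v).$$
Let $\mathcal M(v)$ be the span of all $2q$ functions $r_u^n(v)$. The spans from the two models share the nonzero function $\rho(v)$, so
$$\dim\mathcal M(v)\le2q-1. \tag{5}$$

Only $U$ is shared between $\mathbf L\cup\{A_0\}$ and the rest of $\mathbf S$. Therefore, in model $n$,
$$\sum_{a_0}Q[\mathbf S]=\sum_u\ell_u^n(v,t)\,r_u^n(v)(z,t). \tag{6}$$
Here $\ell_u^n(v,t)$ is $\theta^n(u)$ times the CPTs of $\mathbf L\cup\{A_0\}$, summed over $a_0$ and averaged over their other hidden parents. It does not depend on $z$.

Within $\ell_u^n$, only the CPT of $T$ involves $t$ or $v$. Summing over $t$ removes that CPT, after which summing over $a_0$ removes the CPT of $A_0$. Hence
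$$\ell_u^n(v,0)+\ell_u^n(v,1)=\varphi^n\theta^n(u). \tag{7}$$
Now equate (6) in the two models, directly for $t=0$ and using (7) for $t=1$. This gives the identity of functions
$$(\varphi^1-\varphi^2)\,t\,\rho(v)=\sum_u\ell_u^1(v,0)\,r_u^1(v)-\sum_u\ell_u^2(v,0)\,r_u^2(v).$$
Consequently,
$$t\,\rho(v)\in\mathcal M(v)\quad\text{for every word }v. \tag{8}$$

*Step 2: changing the word.* Take $v^*$ and $j_1,\dots,j_4$ from Lemma 1. Let $\rho_j$ be $Q[V_{j+1},\dots,V_{2k},\mathbf R]$ at $v^*$. It is positive, and it is common to both models by (R1). Define
$$\mathcal I_j=\{h\rho_j:\ h\text{ is a function of }z_1,\dots,z_{\lfloor j/2\rfloor}\}.$$
The arguments of $h$ are exactly the $z_i$ whose $W_i$ precedes position $j$.

Suppose $v$ and $v'$ differ only at position $j$, and agree with $v^*$ after $j$. Since $V_j$ is binary, forming $r_u^n(v)+r_u^n(v')$ sums out $V_j$. This cuts the path, so the sum belongs to $\mathcal I_j$.

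Any word $v$ can be turned into $v^*$ by such changes, made from right to left. Therefore
$$\mathcal M(v)\subseteq\mathcal M(v^*)+\sum_{j:\,v_j\ne v_j^*}\mathcal I_j. \tag{9}$$
Put $\mathcal N=\mathcal M(v^*)+\mathcal I_1+\dots+\mathcal I_{2p}$. By (5),
$$\dim\mathcal N\le2q-1+\sum_{j=1}^{2p}2^{\lfloor j/2\rfloor}=2q+3\cdot2^p-4. \tag{10}$$

*Step 3: many independent functions.* Fix $j>2p$ and states $w_1,\dots,w_p$. Sum $t\rho(v)$ over the states of $A_1,\dots,A_p$ and $V_j$, keeping all other positions after $2p$ at $v^*$. Each summed variable cuts the path. By (8) and (9),
$$t\Big(\prod_{i=1}^pQ[W_i](w_i\mid z_i)\Big)\lambda_j\rho_j\in\mathcal N+\mathcal I_j.$$

Each $2\times2$ matrix $Q[W_i](w_i\mid z_i)$ is invertible, since $\delta_i\ne0$. The products in parentheses therefore span all functions $f$ of $z_1,\dots,z_p$. So for every such $f$ there is a function $h_j(f)$ of $z_1,\dots,z_{\lfloor j/2\rfloor}$ with
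$$F_j(f):=\big(t\,f\lambda_j+h_j(f)\big)\rho_j\in\mathcal N.$$
By choosing $h_j$ on a basis, we make it linear in $f$. If $j=2i-1$, then $F_j(f)$ does not involve $z_i$, so $\partial_jF_j(f)=0$.

We claim that the linear map $(f_1,\dots,f_4)\mapsto\sum_sF_{j_s}(f_s)$ is injective. Suppose the sum is zero, and let $s$ be the largest index with $f_s\ne0$. Apply $\partial=\partial_{j_1}\cdots\partial_{j_{s-1}}$. This removes all earlier terms and leaves
$$\big(t\,f_s\,\partial\lambda_{j_s}+\partial h_{j_s}(f_s)\big)\rho_{j_s}=0.$$
Divide by $\rho_{j_s}>0$ and subtract the case $t=0$ from the case $t=1$. We get $f_s\,\partial\lambda_{j_s}=0$. But both factors are nonzero, the second by Lemma 1, and they involve disjoint variables. This is impossible, which proves injectivity.

Hence $\dim\mathcal N\ge4\cdot2^p$. With (10), this gives $q\ge2^{p-1}+2=2^{k-6}+2$, contrary to the hypothesis. ∎

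*Proof of Theorem 1.* Consider two models that satisfy $\mathcal C$ and have the same $\Pr(\mathbf V)$. Let $\mathbf S$ contain the variables of path (1). By (R2), the models agree on $Q[\mathbf S]$ and on each $Q[Z_i]$.

Since $B$ has no child in $\mathbf S$, we can sum it out. This leaves the c-components $\{T,Y\}$ and $\{A_0,W_1,\dots,A_k,X\}$. Neither contains a directed edge, so the models agree on the c-factor of every subset of either one. In particular, they agree on $Q[Y]$, on each $Q[W_i]$, and hence on $\pi$.

Equation (3) is the expansion of $Q[\mathbf D]$ into c-components. If some $Q[W_i]$ does not vary with $Z_i$, then $\pi$ does not depend on $b$, and
$$\Pr\nolimits_x(y)=\sum_{z_{k+1}}Q[Y](y\mid x,z_{k+1})\,\pi(z_{k+1})$$
in both models.

Otherwise, apply Lemma 2 with $\mathbf L=\{T,Y,B\}$ and $\mathbf R=\{X\}$. The models then agree on $Q[B,Y]$, and so on (3). ∎

### B.2 Unidentifiability Proofs

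Let $(\mathbf C,\mathbf F)$ be a hedge. For each variable of $\mathbf D\setminus\mathbf Y$, choose a child in $\mathbf D$ as its *successor*. The resulting *route* $\mathbf P$ contains $\mathbf C$ and all variables reached from it by following successors, stopping at outcomes. A *crossing* is a variable of $\mathbf P\cap(\mathbf F\setminus\mathbf C)$.

The next construction adapts the parity argument of Shpitser and Pearl [2006], using small perturbations in the spirit of Evans [2018]. The added ingredient is the treatment of crossings.

**Lemma 3.** *Fix a hedge and a route. Let $d$ crossings be binary and the other crossings ternary. Let all remaining observed variables be binary, and let each hidden variable have $2^d+1$ states. Then there are two models with strictly positive CPTs that agree on $\Pr(\mathbf V)$ and disagree on $\Pr_{\mathbf x}(\mathbf Y)$ for every $\mathbf x$.*

*Proof.* Define a function $s_V$ on the states of $V$ by the values $(1,-1)$ if $V$ is binary, and $(1,-1,0)$ if it is ternary. Let $\sigma_V$ be the product of $s_{V'}$ over all $V'\in\mathbf P$ whose successor is $V$. With $|V|$ the number of states, put
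$$p_V=\begin{cases}(1+\tfrac12s_V\sigma_V)/|V|&\text{if }V\in\mathbf P\setminus\mathbf C,\\[2pt]1/|V|&\text{otherwise,}\end{cases}\qquad\quad\chi=\prod_{V\in\mathbf C}s_V\sigma_V.$$
Each $p_V$ is a strictly positive CPT.

*Perturbing a connected set.* Make all hidden variables uniform. On their $2^d+1$ states, choose $2^d$ orthonormal functions $\xi_\omega$ of mean zero.

Let $\mathbf S$ be connected, and fix a spanning tree of its bidirected edges. For $V\in\mathbf S$, let $\Gamma_{V,\omega}$ be functions of $V$ and its observed parents that sum to zero over $V$. Give $V$ the CPT
$$p_V+\varepsilon\sum_\omega\Gamma_{V,\omega}\prod_U\xi_\omega(u),$$
where $U$ ranges over the hidden parents of $V$ in the tree. This CPT is strictly positive for small $\varepsilon$. Variables outside $\mathbf S$ keep $p_V$.

Expand a product of these CPTs and average over the hidden variables. A term vanishes if some tree edge has exactly one perturbed endpoint, or has endpoints with different indices $\omega$. Hence
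$$Q[\mathbf S]=\prod_{V\in\mathbf S}p_V+\varepsilon^{|\mathbf S|}\sum_\omega\prod_{V\in\mathbf S}\Gamma_{V,\omega}, \tag{11}$$
whereas $Q[\mathbf S']=\prod_{V\in\mathbf S'}p_V$ whenever $\mathbf S\not\subseteq\mathbf S'$.

*The first model.* Fix a small $\gamma>0$. Perturb $\mathbf C$ using a single index $\omega$, with $\Gamma_V=\tfrac12s_V\sigma_V$ and $\varepsilon^{|\mathbf C|}=\gamma$. By (11),
$$\Pr\nolimits^1(\mathbf V)=(1+\gamma\chi)\prod_{V\in\mathbf V}p_V. \tag{12}$$

*The second model.* For each $V\in\mathbf F\setminus\mathbf C$, write $p_V$ as a sum of terms $g_Vh_V$, where $g_V$ sums to zero over $V$ and $h_V$ depends on $V$ alone:

- If $V$ is not a crossing, use one term, with $g_V=s_V/2$ and $h_V=s_V$.
- If $V$ is a ternary crossing, let $\kappa=(1,1,-2)$. Use one term, with $g_V=\kappa p_V$ and $h_V=1/\kappa$. This is valid because $\kappa$ is orthogonal to both $1$ and $s_V$.
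- If $V$ is a binary crossing, use one term for each state $i\in\{0,1\}$, with $g_V=(-1)^{v-i}p_V(i\mid\text{parents})$ and $h_V=\mathbf 1[v=i]$.

There are $2^d$ ways to select one term for every variable. Index them by $\omega$.

Assign each $V'\in\mathbf F\setminus\mathbf C$ to one of its children in $\mathbf F$. Define $\Gamma_{V,\omega}$ by starting from $\tfrac12s_V\sigma_V$ if $V\in\mathbf C$, or from the selected $g_V$ otherwise, and multiplying by the selected $h_{V'}$ for every $V'$ assigned to $V$. Each $\Gamma_{V,\omega}$ sums to zero over $V$, and
$$\sum_\omega\prod_{V\in\mathbf F}\Gamma_{V,\omega}=\chi\prod_{V\in\mathbf F}p_V.$$
Perturbing $\mathbf F$ with $\varepsilon^{|\mathbf F|}=\gamma$ therefore reproduces (12).

*The effects differ.* The set $\mathbf F$ contains a treatment and $\mathbf C$ does not. Thus
$$\Pr\nolimits^1_{\mathbf x}(\mathbf V\setminus\mathbf X)-\Pr\nolimits^2_{\mathbf x}(\mathbf V\setminus\mathbf X)=\gamma\chi\prod_{V\notin\mathbf X}p_V.$$
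Multiply by $\prod_{Y\in\mathbf P\cap\mathbf Y}s_Y$, and sum out the variables in reverse topological order. Variables outside $\mathbf P$ contribute $1$.

When $V\in\mathbf P$ is reached, it has received one factor $s_V$, either as an outcome or from its successor. If $V\in\mathbf C$, its sum is $\sum_v\tfrac12s_V^2\sigma_V=\sigma_V$. Otherwise its sum is $\sum_vs_Vp_V=\sigma_V/|V|$. In both cases, it passes the required factor to each of its predecessors. The final value is positive, so the two distributions of $\mathbf Y$ differ. ∎

*Proof of Theorem 2.* Adding constraints preserves identifiability. Conversely, an effect that is unidentifiable wrt $\langle G,\mathbf V\rangle$ has a hedge. Choose any route, and make a crossing binary exactly when $\mathcal C$ requires it. At most $d$ crossings are then binary. Lemma 3 gives a witness in which no variable has more states than $\mathcal C$ allows.

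To reach the prescribed numbers of states, split states as in Lemma 3 of Chen and Darwiche [2025b]: in both models, replace a state by two equally likely copies that all children treat alike. This preserves positivity, equality of the observational distributions, and inequality of the effects. ∎

### B.3 Hardness Proof

*Proof of Theorem 3.* We reduce from unsatisfiability, following the pattern of classical reductions to disjoint-path problems [Even et al., 1976]. Given a CNF formula with $n$ variables and $m\ge1$ nonempty clauses, build the following graph.

*Spine.* Create
$$Y\leftrightarrow B\leftrightarrow E_1\leftrightarrow\cdots\leftrightarrow E_n\leftrightarrow H\leftrightarrow X,\qquad H\to X\to Y.$$

*Legs.* For each of the $2n$ literals $\ell$, occurring in $r\ge0$ clauses, attach a *leg* of new variables to $H$:
$$H\leftrightarrow A_0\leftrightarrow W_1\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow W_{5r}\leftrightarrow A_{5r}\leftrightarrow K_\ell.$$
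Add a variable $T_\ell$ with $T_\ell\leftrightarrow H$, and make it a child of every $A$ and $W$ on this leg. Add $T_\ell\to K_\ell\to X$. If $\ell$ is a literal of the $i$th variable, add $E_i\to K_\ell$.

*Clauses.* Give each $W$ its own new parent $Z$. Divide the $W$'s of each leg into consecutive blocks of five, one for each clause containing the literal. Put $J_0=B$, create $J_1,\dots,J_m$, and add $J_m\to Y$. For each literal in clause $c$, run a directed path
$$J_{c-1}\to Z\to W\to\cdots\to Z\to W\to J_c$$
through the corresponding block.

The graph is acyclic and semi-Markovian, and is built in polynomial time. With all variables binary, we show that $\Pr_X(Y)$ is identifiable iff the formula is unsatisfiable.

*Suppose the formula is satisfiable.* Fix a satisfying assignment. Let $\mathbf C=\{B,Y\}$. Let $\mathbf F$ contain the spine and, for each false literal $\ell$, its leg and $T_\ell$. Each $E_i$ has a child $K_\ell$ in $\mathbf F$, so $(\mathbf C,\mathbf F)$ is a hedge.

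Route $B$ to $Y$ through the block of a true literal in each clause. This route has no crossings. Lemma 3 with $d=0$ gives a witness in which all variables are binary.

*Suppose the formula is unsatisfiable.* Consider two binary models with the same $\Pr(\mathbf V)$. Let $\mathbf S$ be the c-component containing the spine, the legs and the $T_\ell$. The models agree on $Q[\mathbf S]$, and on the CPTs of the $Z$'s and of $J_1,\dots,J_m$.

Summing $B$ out of $Q[\mathbf S]$ isolates $Y$, so the models agree on $Q[Y]$. Summing out $Y$, $X$ and $H$ instead isolates each leg. A leg contains no directed edges, so the models agree on the c-factor of each of its subsets.

As in (3),
$$\Pr\nolimits_x(y)=\sum_{b,\,j_m}Q[B,Y](b,y\mid x,j_m)\,\pi(j_m\mid b),$$
where $\pi$ is composed from the c-factors of the individual $Z$'s, $W$'s and $J_1,\dots,J_m$. It is common to both models.

Call a block *active* if all five of its factors $Q[W]$ vary with their $Z$'s. If some clause has no active block, then $\pi$ does not depend on $b$. The effect is then determined by $Q[Y]$ and $\pi$.

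Otherwise, select a literal with an active block from every clause. Since the formula is unsatisfiable, the selection contains both literals $\ell$ and $\bar\ell$ of some variable $i$.

The active block of $\ell$ and its adjacent $A$'s form an instrumented chain of length five. Here $T=T_\ell$, the set $\mathbf R$ is the part of the leg beyond the chain, and $\mathbf L$ is the rest of $\mathbf S$. By Lemma 2, the models agree on $Q[\mathbf S']$ for $\mathbf S'=\mathbf L\setminus\{T_\ell\}$.

Apply Lemma 2 again within $\mathbf S'$, to the active block of $\bar\ell$. The models now agree on $Q[\mathbf S'']$ for a set $\mathbf S''$ that contains the spine but neither $K_\ell$ nor $K_{\bar\ell}$.

The variable $E_i$ has no child in $\mathbf S''$. Summing it out isolates the c-component $\{Y,B,E_1,\dots,E_{i-1}\}$, from which the remaining $E$'s can be summed out. The models therefore agree on $Q[B,Y]$, and hence on the effect. ∎
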